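\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\Res}{Res}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\re}{{\rm Re}\,}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{\bf Minimum energy null controls and the characteristic space of linear time-delay systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We describe the minimum energy null controls of linear autonomous neutral and retarded systems with $n$ equations, any number of inputs, and point-wise or distributed state delays of length at most $1$. Two numbers $0\le\sigma\le\sigma_*\le n$ are read off from the characteristic matrix and the input matrix. Let $T>1$ be the control time. If $\sigma=0$, the time-reversed optimal controls form a dense subspace of the characteristic space, the closed span of the exponentials of the system. This extends a theorem of Barkhayev on scalar equations and adds its converse. For arbitrary $\sigma$ and $T\ge\sigma_*$ the same holds once the exponentials are corrected on an interval of length $\sigma$. For $T>n$ we give a necessary and sufficient condition for no correction to be needed. We also find the limit of the optimal control of a null-controllable state as $T\to\infty$ and, for retarded systems, the exact exponent of convergence.
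\end{abstract}

\section{Introduction}

This paper deals with linear control systems having both point-wise and distributed delays:
\begin{equation}\label{sys}
\dot x(t)+\int_{[0,1]}{\rm d}\mu(r)\,\dot x(t-r)=\int_{[0,1]}{\rm d}\eta(r)\,x(t-r)+Bu(t),\quad t\ge0.
\end{equation}
Here $x(t)\in\mathbb C^n$, $u(t)\in\mathbb C^m$, $B\ne0$ is a real $n\times m$ matrix, and $\mu,\eta$ are $n\times n$ matrices of finite real Borel measures with $\mu(\{0\})=0$. The system is called retarded if $\mu=0$.

An initial state $(y,x_0)$ prescribes $x(0)=y$ and $x=x_0$ on $[-1,0)$. We take $x_0\in W^{1,2}(-1,0)$ and $y=x_0(0)$. For retarded systems one may instead allow all $(y,x_0)\in\mathbb C^n\times L^2(-1,0)$, and our results hold for either choice. In both cases the solution exists, is unique, is continuous for $t\ge0$, and grows at most exponentially if $u\in L^2$ has compact support (see \cite{BHS,Delfour}).

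Throughout the paper the control time satisfies $T>1$. A control $u\in L^2(0,T)$ is admissible for $(y,x_0)$ if the solution vanishes on $[T-1,T]$. We write $\mathcal U_T(y,x_0)$ for the set of such controls, and call the state null-controllable at time $T$ if this set is non-empty. It is then a closed affine subspace, so the problem
\begin{equation}\label{min}
\|u\|_{L^2(0,T)}\to\min,\qquad u\in\mathcal U_T(y,x_0),
\end{equation}
has a unique solution $\widehat u_T(t;y,x_0)$. Our object is the linear space
$$
\mathcal O_T=\{\widehat u_T(T-\cdot\,;y,x_0):\ (y,x_0)\mbox{ is null-controllable at time }T\}.
$$
No controllability assumption is imposed on the system.

The characteristic matrix of (\ref{sys}) is
$$
D(z)=iz\e^{iz}I+iz\int_{[0,1]}\e^{i(1-r)z}\dd\mu(r)-\int_{[0,1]}\e^{i(1-r)z}\dd\eta(r).
$$
Since $D(z)/(iz\e^{iz})\to I$ as ${\rm Im}\,z\to-\infty$, we have $\det D\not\equiv0$. Let $z_k$ be the distinct zeros of $\det D$ and $\nu_k$ their multiplicities. The exponentials of the system are the functions
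\begin{equation}\label{exp}
e_{k,\varphi}(t)=\Res_{z=z_k}\ \e^{izt}B^\top (D(z)^{-1})^\top\varphi(z),
\end{equation}
where $\varphi$ is a $\mathbb C^n$-valued function holomorphic near $z_k$. We denote their linear span by $\mathcal E$. For $S>0$ the \emph{characteristic space} $E_S$ is the closure of $\mathcal E$ in $L^2(0,S)$. If $n=m=1$, then $\mathcal E$ is spanned by $t^j\e^{iz_kt}$, $0\le j<\nu_k$.

Conditions for null-controllability of delay systems can be found e.g. in \cite{Colonius,OP,RS}. For the variational approach to (\ref{min}), which leads to boundary value problems, see e.g. \cite{AS}. Spectral projections were applied to optimal control in \cite{BM}. Our starting point is the theorem of Barkhayev \cite{B} that
\begin{equation}\label{incl}
\mathcal O_T\subset E_T
\end{equation}
for scalar equations with finitely many point-wise delays, largest delay $1$, and simple zeros $z_k$. It is stated for all $T>1$ and derived from explicit formulas, which are worked out for $T$ close to $1$. The same paper solves (\ref{min}) for the controllable one-input system $\dot x(t)=Ax(t-1)+bu(t)$ and $n<T<n+1$, but does not discuss (\ref{incl}) for it. In \cite{BBL} the optimal control of a scalar retarded equation with a distributed term is recovered from elements of $E_T$ by a summation method.

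When the generalized eigenvectors of a system are complete, admissibility is equivalent to a moment problem (see \cite{BRS}), and (\ref{incl}) follows from the projection theorem. Without completeness one can still reach a moment problem, under a series expansion hypothesis, by switching the control off in advance \cite{Shklyar}. With several inputs this may exclude the optimal control. We determine the closure of $\mathcal O_T$ without any completeness hypothesis, and find out exactly when (\ref{incl}) is true for $T>n$.

Let $f$ be a scalar, vector or matrix distribution with compact support, and let $F(z)=\int\e^{izt}f(t)\dd t$ be its transform. We write $\ell(F)=\ell(f)$ for the left endpoint of the support of $f$, with $\ell(0)=+\infty$. For a quasi-polynomial $\sum p_j(z)\e^{i\alpha_jz}$ this is the least exponent $\alpha_j$ that occurs. With $\adj D$ the adjugate matrix, put
\begin{equation}\label{sigma}
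\tau=\ell(\det D),\qquad\sigma=\tau-\ell(\adj D\cdot B),\qquad\sigma_*=\tau-\ell(\adj D).
\end{equation}
We shall see that $0\le\sigma\le\sigma_*\le\tau\le n$. For the scalar equations of \cite{B} all three numbers vanish.

The main result (Theorem~\ref{main}) is that
$$
\overline{\mathcal O_T}=E_T\quad\mbox{if }\sigma=0,\qquad\qquad
\overline{\mathcal O_T}=\overline{PE_T}\quad\mbox{if }T\ge\sigma_*.
$$
Here $P$ is the orthogonal projection onto the solutions of an explicit Volterra equation of the first kind, and it changes a function only on $(0,\sigma)$. The second formula may fail for $T<\sigma_*$. For $T>n$ we prove (Theorem~\ref{crit}) that (\ref{incl}) holds if and only if
\begin{equation}\label{cond}
\ell(\adj D\cdot B\Pi)\ge\tau,
\end{equation}
where $\Pi$ is the orthogonal projection in $\mathbb C^m$ whose kernel consists of the vectors $c$ for which $D^{-1}Bc$ is entire. If this kernel equals $\ker B$, then (\ref{cond}) simply says that $\sigma=0$. In particular, for
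\begin{equation}\label{one}
\dot x(t)=Ax(t-1)+Bu(t)
\end{equation}
with a controllable pair $(A,B)$ and $T>n$, the inclusion (\ref{incl}) holds if and only if $\det A\ne0$.

The correction disappears in the limit $T\to\infty$. For every system (\ref{sys}) and every null-controllable state, $\widehat u_T$ converges to an element of the closed span of the functions $e_{k,\varphi}(-t)$ corresponding to the unstable zeros. This gives a state-by-state criterion for null-controllability with vanishing energy, a property studied for null-controllable systems, including retarded ones, in \cite{PZ,PPZ}. For retarded systems we also compute the exponent of convergence.

Comparing the growth of $\adj D$ with that of $\det D$ is an idea from the theory of small solutions, due to Henry \cite{Henry} and Verduyn Lunel \cite{VL}, where the analogues of $\tau$ and $\sigma_*$ appear. The number $\sigma$ takes the input into account as well. For the use of compactly supported distributions in the control of delay systems see Yamamoto \cite{Y}.

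The plan is as follows. Section~2 describes the admissible controls. Section~3 gives a formula for the optimal control when $T\ge\sigma_*$. Section~4 contains the main theorems, and Section~5 treats large time. In Sections~2--4 we first look at a model system that can be handled by hand, then at the general system, and then at particular classes.

\section{Admissible controls}

Controls are extended by zero outside $[0,T]$. We write $v(t)=u(T-t)$ and denote the transform of $v$ by $V$.

\paragraph{A model system with two inputs.}

Consider
\begin{equation}\label{model}
\dot x_1(t)=x_2(t-1)+u_1(t),\qquad\dot x_2(t)=u_2(t),
\end{equation}
and let $T\ge2$. If $x=0$ on $[T-1,T]$, then $u_2(t)=0$ and $u_1(t)=-x_2(t-1)$ there. In reversed time this reads
\begin{equation}\label{modelK}
v_2(t)=0,\qquad v_1(t)=\int_1^{1+t}v_2(s)\dd s,\qquad0<t<1.
\end{equation}
Given (\ref{modelK}), the control is admissible exactly when $x(T)=0$, that is, when
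\begin{equation}\label{modelM}
\int_0^Tv_2\dd t=-y_2,\qquad\int_0^T(v_1+tv_2)\dd t=-y_1-Ty_2-\int_{-1}^0x_{0,2}\dd t.
\end{equation}
So admissibility splits into moment equations and a terminal constraint that does not involve the initial state. We show that the same happens in general.

\paragraph{Systems of the general form.}

We use three classical theorems.
\begin{itemize}
\item (Titchmarsh--Lions, \cite[Theorem 4.3.3]{H}.) For scalar distributions with compact support, the convex hull of the support of a convolution is the sum of the convex hulls of the supports. Hence $\ell(FG)=\ell(F)+\ell(G)$ if one factor is scalar. For two matrix factors we have only $\ell(FG)\ge\ell(F)+\ell(G)$.
\item (Lindel\"of, see \cite{Levin}.) If the quotient of two entire functions of exponential type is entire, it is of exponential type.
\item (Paley--Wiener, see \cite{Levin}.) An entire function of exponential type that is square integrable on $\mathbb R$ is the transform of an $L^2$ function with compact support.
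\end{itemize}

The matrix $D$ is the transform of a distribution supported in $[0,1]$. Therefore $\tau\le n$ and $\ell(\adj D\cdot B)\ge\ell(\adj D)\ge0$, while the identity $D\cdot\adj D\cdot B=\det D\cdot B$ gives $\tau\ge\ell(\adj D\cdot B)$. This proves $0\le\sigma\le\sigma_*\le\tau\le n$. We denote by $\rho$ the scalar distribution with transform $\e^{-i\tau z}\det D(z)$. It is supported in $[0,n-\tau]$, and $\ell(\rho)=0$.

Let $x$ be the solution on $[-1,\infty)$, extended by zero for $t<-1$. The distribution $h=(x+\mu*x)'-\eta*x-Bu$ is supported in $[-1,0]$ and depends only on the initial state. The transform of $h(-t)$ is
$$
H(z)=y+\int_{[0,1]}{\rm d}\mu(r)\,x_0(-r)+\int_{-1}^0\e^{-izt}\bigl[iz(x_0+\mu*x_0)(t)-(\eta*x_0)(t)\bigr]\dd t,
$$
and $\ell(H)\ge0$. The function $\xi(t)=x(T-1-t)$ vanishes for $t>T$, and $\e^{\gamma t}\xi\in L^1\cap L^2$ for some $\gamma>0$. By the definition of $h$, its transform $X$ satisfies
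\begin{equation}\label{basic}
D(z)X(z)=BV(z)+\e^{izT}H(z),\qquad{\rm Im}\,z\le-\gamma.
\end{equation}

\begin{prop}\label{adm}
For every admissible control
\begin{equation}\label{M}
D^{-1}(BV+\e^{izT}H)\mbox{ is an entire function}.
\end{equation}
If $T\ge\sigma_*$, or if the initial state is zero, then $u$ is admissible if and only if (\ref{M}) holds and
\begin{equation}\label{K}
\ell(\adj D\cdot BV)\ge\tau.
\end{equation}
\end{prop}

\begin{proof}
Since $u=0$ for $t>T$, a solution vanishing on $[T-1,T]$ vanishes on $[T-1,\infty)$. Thus $u$ is admissible if and only if $\xi$ has compact support and $\ell(\xi)\ge0$.

If $\xi$ has compact support, then (\ref{M}) follows from (\ref{basic}). Conversely, assume (\ref{M}). Then $X$ extends to an entire function, and
\begin{equation}\label{cramer}
\det D\cdot X=\adj D\cdot BV+\e^{izT}\adj D\cdot H.
\end{equation}
By Lindel\"of's theorem $X$ is of exponential type. The Paley--Wiener theorem, applied to $X(z-i\gamma)$, shows that $\e^{\gamma t}\xi$ has compact support.

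In this case the left-hand side of (\ref{cramer}) has $\ell=\tau+\ell(\xi)$. The last term of (\ref{cramer}) either vanishes or has $\ell\ge T+\tau-\sigma_*\ge\tau$. Hence $\ell(\xi)\ge0$ is equivalent to (\ref{K}).
\end{proof}

Condition (\ref{M}) is a moment problem. A meromorphic vector function $F$ is regular at $z_k$ exactly when $\Res_{z_k}\varphi^\top F=0$ for all $\varphi$. So (\ref{M}) means that
\begin{equation}\label{moments}
\int_0^Te_{k,\varphi}(t)^\top v(t)\dd t=-\Res_{z=z_k}\ \e^{izT}\varphi(z)^\top D(z)^{-1}H(z)\quad\mbox{for all }k,\varphi.
\end{equation}
The space $\mathcal E$ is invariant under translation and differentiation, because these multiply $\varphi$ by $\e^{iaz}$ and $iz$. It is invariant under complex conjugation, because $\overline{D(z)}=D(-\bar z)$. Consequently
\begin{equation}\label{perp}
E_T^\perp=\{v\in L^2(0,T):\ D^{-1}BV\mbox{ is entire}\}.
\end{equation}

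Let $K_T$ be the set of $v\in L^2(0,T)$ satisfying (\ref{K}), and let $\mathcal N_T$ be the set of reversed admissible controls of the zero state. Proposition~\ref{adm} gives
\begin{equation}\label{N}
\mathcal N_T=K_T\cap E_T^\perp\qquad\mbox{for every }T>1.
\end{equation}

To write (\ref{K}) in the time domain, let $\kappa$ be the matrix distribution with transform $\e^{i(\sigma-\tau)z}\adj D(z)B$. Then $\ell(\kappa)=0$, and $\kappa$ is a sum of derivatives of order at most $n-1$ of compactly supported measures. Hence its $n$-fold primitive $R$ vanishing for $t<0$ is a locally bounded matrix function.

\begin{prop}\label{volt}
Let $T\ge\sigma$. A function $v\in L^2(0,T)$ belongs to $K_T$ if and only if
\begin{equation}\label{V}
\int_0^tR(s)v(t-s)\dd s=0,\qquad0<t<\sigma.
\end{equation}
\end{prop}

\begin{proof}
Condition (\ref{K}) says that $\kappa*v$ vanishes on $(-\infty,\sigma)$. This is equivalent to the vanishing there of its $n$-fold primitive $R*v$.
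\end{proof}

Thus for $T\ge\sigma$ the subspace $K_T$ is closed and contains every function that vanishes on $(0,\sigma)$. We denote by $P$ the orthogonal projection of $L^2(0,T)$ onto $K_T$. Then $Pv=v$ on $(\sigma,T)$, and $P$ is the identity if $\sigma=0$.

The next statement says that, up to closure, (\ref{V}) is the only constraint common to all initial states. Let $\mathcal V_T$ be the linear space of all $v$ such that $u$ is admissible for some initial state.

\begin{prop}\label{dense}
If $T\ge\sigma_*$ or $\sigma=0$, then $\overline{\mathcal V_T}=K_T$.
\end{prop}

\begin{proof}
The inclusion $\mathcal V_T\subset K_T$ follows from Proposition~\ref{adm} in the first case and is trivial in the second. It remains to take $v\in K_T$ and $f\in L^2(0,T)$ with $f\perp\mathcal V_T$, and to prove that $\langle v,f\rangle=0$.

Let $\psi\in C_c^\infty(0,\infty)$ be scalar, with transform $\Psi$. Put $w=\rho*\psi*v$, and define $\xi$ by its transform
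$$
X=\e^{-i\tau z}\,\Psi\,\adj D\cdot BV.
$$
Both $w$ and $\xi$ are smooth and have compact support. Both vanish on $(-\infty,0]$; for $\xi$ this follows from (\ref{K}). Moreover $DX=BW$, where $W$ is the transform of $w$. This means that $x(t)=\xi(T-1-t)$ satisfies (\ref{sys}) on the whole line with the control $w(T-t)$. The restriction of $x$ to $[-1,0]$ is a smooth initial state, and $x=0$ for $t\ge T-1$. Hence $w|_{(0,T)}\in\mathcal V_T$.

The scalar function $g(t)=\int_0^T\overline{f(s)}^{\top}v(s+t)\dd s$ is continuous and has compact support, and
$$
0=\langle w,f\rangle_{L^2(0,T)}=(\rho*g*\psi)(0).
$$
Since $\psi$ is arbitrary, $\rho*g$ vanishes on $(-\infty,0)$. The Titchmarsh--Lions theorem gives $\ell(g)=\ell(\rho*g)\ge0$. By continuity $\langle v,f\rangle=g(0)=0$.
\end{proof}

\paragraph{Particular classes.}

If $n=m=1$, then $\sigma=\sigma_*=\tau=\ell(D)$. This number is zero when the delay $1$ is really present in the equation, as is assumed in \cite{B}.

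If $m=1$, then $V$ is scalar, and (\ref{K}) becomes $\ell(v)\ge\sigma$. So
\begin{equation}\label{single}
K_T=\{v\in L^2(0,T):\ v=0\mbox{ on }(0,\sigma)\}.
\end{equation}

\begin{rem}\label{jordan}
For the system (\ref{one}) with a controllable pair $(A,B)$, both $\sigma$ and $\sigma_*$ equal the size $q$ of the largest nilpotent Jordan block of $A$, where $q=0$ if $\det A\ne0$. In particular, $\sigma=\sigma_*=2$ for (\ref{model}).
\end{rem}

Indeed, $D=\zeta I-A$ with $\zeta=iz\e^{iz}$, and $\ell$ of a polynomial in $\zeta$ is its order of vanishing at $\zeta=0$. Hence $\sigma_*$ and $\sigma$ are the orders of the poles of $(\zeta I-A)^{-1}$ and $(\zeta I-A)^{-1}B$ at zero. The first order is $q$. If $q\ge1$, the leading Laurent coefficient $L\ne0$ of $(\zeta I-A)^{-1}$ satisfies $LA=0$, so controllability gives $LB\ne0$.

\section{The minimum energy problem}

On $K_T$ the moments against $e$ and against $Pe$ coincide. This allows us to absorb the terminal constraint into the exponentials.

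\paragraph{A model system with two inputs.}

For (\ref{model}) the only zero of $\det D$ is $z=0$, and (\ref{exp}) gives
$$
\mathcal E=\{e(t)=(a,\ c+a(t-2)):\ a,c\in\mathbb C\},
$$
in agreement with (\ref{modelM}). For $T\ge2$ the element of least norm in $K_T$ satisfying (\ref{modelM}) is therefore of the form $Pe$. By (\ref{modelK}), computing $Pe$ amounts to minimizing
$$
\int_0^1\bigl(|f(t)-a|^2+|f'(t)-c-a(t-1)|^2\bigr)\dd t,\qquad f(0)=0,
$$
where $f(t)=v_1(t)$ and $f'(t)=v_2(1+t)$. The minimizer satisfies $f''=f$ and $f'(1)=c$. Thus
\begin{equation}\label{modelopt}
\widehat u_T(T-t)=\left\{
\begin{array}{ll}
\bigl(c\sinh t/\cosh1,\ 0\bigr),&0<t<1,\\[1mm]
\bigl(a,\ c\cosh(t-1)/\cosh1\bigr),&1<t<2,\\[1mm]
\bigl(a,\ c+a(t-2)\bigr),&2<t<T,
\end{array}\right.
\end{equation}
with $a,c$ determined by (\ref{modelM}). Every pair $(a,c)$ occurs, since the right-hand sides of (\ref{modelM}) are arbitrary.

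\paragraph{Systems of the general form.}

In (\ref{moments}) it suffices to let $\varphi$ be a coordinate vector multiplied by $(z-z_k)^j$, $0\le j<\nu_k$. Arrange the resulting equations in a finite or infinite sequence
$$
\int_0^Te_j^\top v\dd t=s_j,\qquad j=1,2,\ldots,
$$
and put
$$
g_j=P\overline{e_j},\qquad G_N=\bigl(\langle g_l,g_j\rangle\bigr)_{j,l=1}^N,\qquad\mathbf s_N=(s_1,\ldots,s_N)^\top.
$$
Let $G_N^+$ be the Moore--Penrose inverse of $G_N$. Set $J_N=\mathbf s_N^*G_N^+\mathbf s_N$ if $\mathbf s_N\in\ran G_N$, and $J_N=\infty$ otherwise. With the corrected exponentials $g_j$, the classical truncation argument for moment problems applies.

\begin{thm}\label{formula}
Let $T\ge\sigma_*$. A state is null-controllable at time $T$ if and only if $\sup J_N<\infty$. In this case $\|\widehat u_T\|^2=\sup J_N$, and
\begin{equation}\label{opt}
\widehat u_T(T-\cdot)=\lim_N\ \sum_{l=1}^N(G_N^+\mathbf s_N)_l\,g_l\qquad\mbox{in }L^2(0,T).
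\end{equation}
If the sequence of equations is finite, the limit means the last term.
\end{thm}

\begin{proof}
Let $\mathcal M_N=\{v\in K_T:\langle v,g_j\rangle=s_j,\ j\le N\}$. These closed sets decrease, and by Proposition~\ref{adm} their intersection is the set of reversed admissible controls.

Projecting onto the span of $g_1,\ldots,g_N$, we see that $\mathcal M_N\ne\emptyset$ if and only if $\mathbf s_N\in\ran G_N$. In this case the sum $v_N$ in (\ref{opt}) belongs to $\mathcal M_N$, and
$$
\|v_N\|^2=J_N,\qquad\|v-v_N\|^2=\|v\|^2-J_N\quad\mbox{for }v\in\mathcal M_N.
$$
So $J_N$ is non-decreasing and does not exceed the energy of any admissible control. If $J_N$ is bounded, then $\|v_M-v_N\|^2=J_M-J_N$ for $M>N$, so $v_N$ converges. The limit lies in every $\mathcal M_N$ and has energy $\sup J_N$. Hence it is admissible and optimal.
\end{proof}

\paragraph{Scalar equations.}

Let $n=m=1$, $B=1$, $\ell(D)=0$, and let the zeros be simple. Then (\ref{opt}) is valid for every $T>1$, and after rescaling the equations its ingredients are
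$$
g_j(t)=\e^{-i\bar z_jt},\qquad s_j=-\e^{iz_jT}H(z_j),\qquad(G_N)_{jl}=\int_0^T\e^{i(z_j-\bar z_l)t}\dd t.
$$

\section{Optimal controls and the characteristic space}

\paragraph{A model system with two inputs.}

Formula (\ref{modelopt}) shows that for (\ref{model}) and $T\ge2$ we have $\mathcal O_T=PE_T$ and $\mathcal O_T\cap E_T=\{0\}$. So (\ref{incl}) fails, even though every state is null-controllable. On $(0,2)$ the reversed optimal controls contain hyperbolic functions that are unrelated to the spectrum, while on $(2,T)$ they agree with elements of $\mathcal E$.

\paragraph{Systems of the general form.}

\begin{thm}\label{main}
For every system (\ref{sys}) and every $T>1$ the following hold.
\begin{enumerate}
\item[(i)] If $\sigma=0$, then $\overline{\mathcal O_T}=E_T$.
\item[(ii)] If $T\ge\sigma_*$, in particular if $T\ge n$, then $\overline{\mathcal O_T}=\overline{PE_T}$.
\item[(iii)] If $T>\sigma$, then for every state null-controllable at time $T$ the function $\widehat u_T(T-\sigma-t)$, $0<t<T-\sigma$, belongs to $E_{T-\sigma}$.
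\end{enumerate}
\end{thm}

\begin{proof}
Let $Q$ be the orthogonal projection onto $\mathcal N_T^\perp$. The reversed admissible controls of a null-controllable state form a coset $v+\mathcal N_T$, whose element of least norm is $Qv$. Hence $\mathcal O_T=Q\mathcal V_T$.

Assume that $\sigma=0$ or $T\ge\sigma_*$. Since $\mathcal N_T\subset K_T$, the operator $Q$ maps $K_T$ onto the closed subspace $K_T\ominus\mathcal N_T$. By Proposition~\ref{dense},
$$
\overline{\mathcal O_T}=K_T\ominus\mathcal N_T.
$$
An element of $K_T$ is orthogonal to $E_T$ if and only if it is orthogonal to $PE_T$. So (\ref{N}) gives $\mathcal N_T=K_T\ominus\overline{PE_T}$, and hence $\overline{\mathcal O_T}=\overline{PE_T}$. This proves (ii). It also proves (i), because $P$ is the identity when $\sigma=0$.

For (iii), let $f\in L^2(\sigma,T)$ be orthogonal to $\mathcal E$, and extend it by zero to $(0,\sigma)$. By Proposition~\ref{volt} and (\ref{N}) we have $f\in\mathcal N_T$, so $f\perp\mathcal O_T$. Thus the restriction to $(\sigma,T)$ of any element of $\mathcal O_T$ lies in the closure of $\mathcal E$ in $L^2(\sigma,T)$. It remains to translate by $\sigma$.
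\end{proof}

\begin{rem}
In general, the bound $T\ge\sigma_*$ in (ii) and the number $\sigma$ in (iii) cannot be lowered, and the closure in (i) cannot be omitted.
\end{rem}

Indeed, consider (\ref{model}) with $1<T<2$. Every state is null-controllable, since $B=I$ allows us to prescribe the trajectory. Admissibility forces $u_1(t)=-x_{0,2}(t-1)$ on $(T-1,1)$, so $\mathcal O_T$ is infinite-dimensional, whereas $\dim E_T=2$. Next, for $T>2$ and $c\ne0$ the function (\ref{modelopt}) is not affine on any interval $(s,T)$ with $s<2$. Finally, for $\dot x(t)=x(t-1)+u(t)$ every $v\in\mathcal V_T$ satisfies $v(t)=-x(T-1-t)\to0$ as $t\to0+$, so $\e^{iz_kt}\notin\mathcal O_T$.

To decide when the projection $P$ is really needed, we use a uniqueness property of the characteristic space.

\begin{prop}\label{uniq}
If $T>n$ and $f\in E_T$ vanishes on $(\sigma,T)$, then $f=0$.
\end{prop}

\begin{proof}
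Put $S=T-n+\tau$, so that $S>\sigma$. For a vector function $\psi\in C_c^\infty(0,S)$, the function $\rho*\psi$ is supported in $(0,T)$. Its transform is divisible by $\det D$, so $\rho*\psi\in E_T^\perp$ by (\ref{perp}). Extend $f$ by zero and put $\check\rho(t)=\rho(-t)$. Since $\rho$ is real, we obtain $\check\rho*f=0$ on $(0,S)$.

The support of $\check\rho$ has right endpoint $0$. If $f\ne0$, then by the Titchmarsh--Lions theorem the supports of $\check\rho*f$ and $f$ have the same right endpoint. This point lies in $(0,\sigma]\subset(0,S)$, a contradiction.
\end{proof}

\begin{thm}\label{crit}
For every system (\ref{sys}) and every $T>n$ the following are equivalent:
\begin{enumerate}
\item[(a)] $\mathcal O_T\subset E_T$;
\item[(b)] $\overline{\mathcal O_T}=E_T$;
\item[(c)] $\ell(\adj D\cdot B\Pi)\ge\tau$.
\end{enumerate}
\end{thm}

\begin{proof}
By (\ref{exp}), the function $D^{-1}Bc$ is entire if and only if $e(0)^\top c=0$ for all $e\in\mathcal E$. Since $\mathcal E$ is invariant under conjugation,
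$$
\ran\Pi=\{e(0):\ e\in\mathcal E\}.
$$
By translation invariance, $e(t)\in\ran\Pi$ for all $e\in\mathcal E$ and all $t$. Further, (c) means that $\ell(\kappa\Pi)\ge\sigma$, that is,
\begin{equation}\label{RPi}
R(t)\Pi=0\qquad\mbox{for almost all }t\in(0,\sigma).
\end{equation}

If (c) holds, then every $e\in\mathcal E$ satisfies (\ref{V}). Hence $PE_T=E_T$, and (b) follows from Theorem~\ref{main}(ii). Clearly (b) implies (a).

Assume (a), and let $e\in\mathcal E$. By Theorem~\ref{main}(ii) we have $Pe\in E_T$. So $e-Pe$ belongs to $E_T$ and vanishes on $(\sigma,T)$, and Proposition~\ref{uniq} gives $e=Pe$. Thus
$$
\int_0^tR(s)e(t-s)\dd s=0,\qquad0<t<\sigma,\quad e\in\mathcal E.
$$
Differentiating, we obtain
$$
R(t)e(0)+\int_0^tR(s)e'(t-s)\dd s=0\qquad\mbox{for almost all }t\in(0,\sigma).
$$
The integral vanishes because $e'\in\mathcal E$. Letting $e(0)$ run over a basis of $\ran\Pi$, we get (\ref{RPi}).
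\end{proof}

\paragraph{Particular classes.}

The first corollary contains the theorem of \cite{B}. It allows distributed delays and multiple zeros, and it shows that $E_T$ cannot be replaced by any smaller closed subspace.

\begin{cor}
Let $n=m=1$ and $\ell(D)=0$. For every $T>1$, the space $\mathcal O_T$ is a dense subspace of the closed span of the functions $t^j\e^{iz_kt}$, $0\le j<\nu_k$, in $L^2(0,T)$.
\end{cor}

Combining Theorem~\ref{main}(ii) with Proposition~\ref{adm} and (\ref{single}), we obtain the following.

\begin{cor}
Let $m=1$ and $T>\max(1,\sigma_*)$. Every admissible control vanishes on $(T-\sigma,T)$, and the functions $\widehat u_T(T-\sigma-\cdot\,;y,x_0)$ form a dense subspace of $E_{T-\sigma}$.
\end{cor}

\begin{cor}
For the system (\ref{one}) with a controllable pair $(A,B)$ and $T>n$, the inclusion $\mathcal O_T\subset E_T$ holds if and only if $\det A\ne0$.
\end{cor}

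\begin{proof}
If $Bc\ne0$, then $(\zeta I-A)^{-1}Bc$ is a non-zero rational function vanishing at infinity, so it has a pole. The function $\zeta=iz\e^{iz}$ takes every complex value, so $D^{-1}Bc$ has a pole too. Hence $\ker\Pi=\ker B$ and $B\Pi=B$, and condition (c) means $\sigma=0$. Now apply Remark~\ref{jordan}.
\end{proof}

\begin{rem}
The inclusion (\ref{incl}) does not require completeness of the generalized eigenvectors, and it is not determined by the uncontrolled system.
\end{rem}

Indeed, consider
$$
\dot x_1(t)=x_1(t-1)+u(t),\qquad\dot x_2(t)=x_1(t)+\beta u(t);
$$
the case $\beta=0$ appears in \cite[Remark 2]{BRS}. With $\zeta=iz\e^{iz}$ we have
$$
\det D=\zeta(\zeta-1),\qquad\adj D\cdot B=\bigl(\zeta,\ \e^{iz}+\beta(\zeta-1)\bigr)^\top.
$$
Thus $\tau=1$ and $\Pi=1$. The generalized eigenvectors are not complete, since completeness is equivalent to $\tau=0$ (see \cite{VL} and \cite[Theorem 1]{BRS}). For $\beta=0$ we get $\sigma=0$, so $\overline{\mathcal O_T}=E_T$ for all $T>1$. For every $\beta\ne0$ we get $\sigma=1$, so (\ref{incl}) fails for all $T>2$.

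\section{Optimal controls for large time}

We now return to the original direction of time and use the variable $\lambda=iz$. A tilde denotes the Laplace transform, and $\widetilde u_T$ stands for the Laplace transform of $\widehat u_T$. Put
$$
\Delta(\lambda)=\e^{-\lambda}D(-i\lambda),\qquad d=\det\Delta,\qquad\lambda_k=iz_k.
$$
Then $\widetilde h(\lambda)=H(-i\lambda)$, and (\ref{M}) says that $\Delta^{-1}(B\widetilde u+\widetilde h)$ is entire. The subspaces $\mathcal U_T(0)\subset L^2(0,\infty)$ increase with $T$. By Propositions~\ref{adm} and~\ref{volt},
\begin{equation}\label{loop}
{\rm supp}\,u\subset[0,T-\sigma]\ \mbox{ and }\ \Delta^{-1}B\widetilde u\mbox{ entire}\quad\Longrightarrow\quad u\in\mathcal U_T(0).
\end{equation}

Let $E_+$ be the closed span in $L^2(0,\infty)$ of the functions $e_{k,\varphi}(-t)$ with $\re\lambda_k>0$. As in (\ref{perp}), $u\perp E_+$ if and only if $\Delta^{-1}B\widetilde u$ has no poles in $\re\lambda>0$.

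Two facts will be used in both proofs below. First, if $p$ is a polynomial and $d/p$ is entire, then $d/p$, like $d$, is the Laplace transform of a distribution supported in $[0,n]$ \cite[Theorem 7.3.2]{H}. Second, the functions $t^j\e^{-\lambda t}$ are linearly independent on $(0,1)$. So at finitely many fixed points, finitely many derivatives of $\widetilde\psi$ can be prescribed by a function $\psi\in C_c^\infty(0,1)$ that depends linearly on the data.

\paragraph{Systems of the general form.}

\begin{thm}\label{limit}
Let a state be null-controllable at some time. As $T\to\infty$, the controls $\widehat u_T$ converge in $L^2(0,\infty)$ to the unique $\widehat u_\infty\in E_+$ for which
$$
Y=\Delta^{-1}(B\widetilde u_\infty+\widetilde h)
$$
has no poles in $\re\lambda>0$. In particular, the minimum energy tends to zero if and only if $\Delta^{-1}\widetilde h$ has no poles in $\re\lambda>0$.
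\end{thm}

\begin{proof}
Let $\mathcal W$ be the closure of $\bigcup_T\mathcal U_T(0)$. By (\ref{M}) we have $\mathcal W\subset E_+^\perp$, and we first prove equality. We identify $L^2(0,\infty)$ with the Hardy space $H^2$ of the right half-plane.

The function $F=d/(\lambda+1)^n$ is bounded in this half-plane, is analytic across its boundary, and tends to $1$ as $\lambda\to+\infty$. Hence it has no singular inner factor, and its inner factor is the Blaschke product $b$ of the zeros of $d$ in $\re\lambda>0$. By the Beurling--Lax theorem, the closure of $FH^2$ is $bH^2$ (see \cite[Chapter II]{G} for these facts). The functions $(\lambda+1)^n\widetilde\psi$ with $\psi\in C_c^\infty(0,\infty)$ are dense in $H^2$, because the equation $(1-\frac{\rm d}{{\rm d}t})^nf=0$ has no non-zero solution in $L^2(0,\infty)$. Since $d\,\widetilde\psi\in\mathcal W$ by (\ref{loop}), we get $bH^2\subset\mathcal W$.

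Now let $u\perp E_+$. Enumerate the zeros in $\re\lambda>0$ as $\lambda_1,\lambda_2,\ldots$. Let $b_N$ be obtained from $b$ by deleting all factors corresponding to $\lambda_1,\ldots,\lambda_N$, and let $p_N=\prod_{k\le N}(\lambda-\lambda_k)^{\nu_k}$. The function $d/p_N$ does not vanish at $\lambda_1,\ldots,\lambda_N$. So there is a vector function $\psi\in C_c^\infty(0,1)$ such that, with $\widetilde w=(d/p_N)\widetilde\psi$, the difference $b_N\widetilde u-\widetilde w$ vanishes to order $\nu_k$ at $\lambda_k$ for $k\le N$. For $k>N$ both terms vanish to that order. Therefore
$$
b_N\widetilde u-\widetilde w\in bH^2\subset\mathcal W.
$$
The function $\Delta^{-1}B\widetilde w=\adj\Delta\cdot B\widetilde\psi/p_N$ can have poles only at $\lambda_1,\ldots,\lambda_N$. Near these points it differs by a holomorphic function from $b_N\Delta^{-1}B\widetilde u$, which is holomorphic. Hence it is entire, and $w\in\mathcal W$ by (\ref{loop}). It follows that $b_N\widetilde u\in\mathcal W$. Since $b_N\to1$ locally uniformly and $\|b_N\widetilde u\|=\|\widetilde u\|$, we have $b_N\widetilde u\to\widetilde u$ in $H^2$. (If there are only finitely many zeros, take $N$ equal to their number.) Thus $\mathcal W=E_+^\perp$.

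Fix a control $u_0$ admissible at some time. For all larger $T$, the control $\widehat u_T$ equals $u_0$ minus the projection of $u_0$ onto $\mathcal U_T(0)$. These projections converge to the projection onto $\mathcal W$, so $\widehat u_T$ converges to the projection $\widehat u_\infty$ of $u_0$ onto $E_+$. This is the only element of $E_+$ with $u_0-\widehat u_\infty\perp E_+$. As $\Delta^{-1}(B\widetilde u_0+\widetilde h)$ is entire, the last condition says exactly that $Y$ has no poles in $\re\lambda>0$.
\end{proof}

\paragraph{Retarded systems.}

If $\mu=0$, then $d(\lambda)=\lambda^n+O(|\lambda|^{n-1})$ as $\lambda\to\infty$ in any half-plane $\re\lambda\ge-\gamma$, so each such half-plane contains only finitely many zeros. Hence $E_+$ is finite-dimensional, $\widehat u_\infty$ is found from a finite linear system, $\widetilde u_\infty$ is rational, and $Y$ is meromorphic in $\mathbb C$. For example, if $n=m=1$, $B=1$, and the only zero in $\re\lambda>0$ is a simple zero $\lambda_1$, then $\widehat u_\infty(t)=-2\lambda_1\widetilde h(\lambda_1)\e^{-\lambda_1t}$.

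\begin{thm}
Let $\mu=0$, and let a state be null-controllable at some time. Let $\alpha\in[-\infty,0]$ be the supremum of the real parts of the poles of $Y$. Then
$$
\limsup_{T\to\infty}\frac1T\ln\|\widehat u_T-\widehat u_\infty\|_{L^2(0,\infty)}=\alpha.
$$
\end{thm}

\begin{proof}
Put $\varepsilon_T=\|\widehat u_T-\widehat u_\infty\|$. By Theorem~\ref{limit} the upper limit is at most $0$.

Suppose that $\varepsilon_T=O(\e^{-\gamma T})$ for some $\gamma>0$. Since $\widehat u_{j+1}-\widehat u_j$ is supported in $[0,j+1]$, the series $\sum_j\|\e^{\gamma't}(\widehat u_{j+1}-\widehat u_j)\|$, taken over large integers $j$, converges for $0<\gamma'<\gamma$. Hence $\widetilde u_j\to\widetilde u_\infty$ locally uniformly in $\re\lambda>-\gamma$. In this half-plane the entire functions $\Delta^{-1}(B\widetilde u_j+\widetilde h)$ converge to $Y$ locally uniformly off the zeros of $d$. By the maximum principle $Y$ has no poles there, so $\alpha\le-\gamma$. This shows that the upper limit is at least $\alpha$.

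For the opposite inequality we may assume $\alpha<0$. Take any $\gamma$ with $0<\gamma<-\alpha$ such that $d$ has no zeros on the line $\re\lambda=-\gamma$. It suffices to prove that $\varepsilon_T=O(\e^{-\gamma T})$. With $u_0$ as in the previous proof, $w=u_0-\widehat u_\infty$ is the projection of $u_0$ onto $\mathcal W$, so
$$
\varepsilon_T=\dist(w,\mathcal U_T(0)).
$$
The function $\Delta^{-1}B\widetilde w$ differs from $-Y$ by an entire function, so it has no poles in $\re\lambda\ge-\gamma$. Neither has $B\widetilde u_\infty=\Delta Y-\widetilde h$. By (\ref{exp}), $\widehat u_\infty$ takes values in $\ran B^\top$, on which $B$ is injective. So $\widetilde u_\infty$ has no poles there either, and $\e^{\gamma t}w\in L^2(0,\infty)$.

Let $p$ be the monic polynomial whose zeros, with multiplicities, are those of $d$ in $\re\lambda>-\gamma$, and put
$$
d_1=(\lambda+\gamma+1)^{\deg p}\,d/p.
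$$
This is the Laplace transform of a distribution supported in $[0,n]$, and $|d_1(\lambda)|\asymp(1+|\lambda|)^n$ for $\re\lambda\ge-\gamma$. Therefore $\widetilde f=\widetilde w/d_1$ defines a function $f\in W^{n,2}(\mathbb R)$ that vanishes for $t<0$ and satisfies $\e^{\gamma t}f^{(j)}\in L^2$ for $j\le n$.

Fix a smooth function $\chi$ equal to $0$ for $t\le0$ and to $1$ for $t\ge1$. For $L>0$ put $f_L(t)=\chi(t)f(t+L)$. Then $\|\e^{\gamma t}f_L^{(j)}\|=O(\e^{-\gamma L})$ for $j\le n$, so $\widetilde f_L$ and each of its derivatives are $O(\e^{-\gamma L})$ at the zeros of $p$. We can thus choose $\psi_L\in C_c^\infty(0,1)$ with $\|\psi_L\|_{W^{n,2}}=O(\e^{-\gamma L})$ such that $(\widetilde f_L-\widetilde\psi_L)/p$ is holomorphic in $\re\lambda>-\gamma$. Define
$$
r_L(t)=(f_L-\psi_L)(t-L),\qquad\widetilde w_L=d_1(\widetilde f-\widetilde r_L)=\widetilde w-d_1\widetilde r_L.
$$
The function $f-r_L$ is supported in $[0,L+1]$. Hence $w_L\in L^2$ is supported in $[0,L+1+n]$, and
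$$
\|w-w_L\|\le C\|r_L\|_{W^{n,2}}=O(\e^{-\gamma L}).
$$

The matrix $p\,d_1\Delta^{-1}$ is entire. So the first expression for $\widetilde w_L$ shows that $\Delta^{-1}B\widetilde w_L$ can have poles only at the zeros of $p$, and the second shows that it has none there. By (\ref{loop}), $w_L\in\mathcal U_T(0)$ for $T=L+1+n+\sigma$. Therefore $\varepsilon_T\le\|w-w_L\|=O(\e^{-\gamma T})$.
\end{proof}

\end{document}
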